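# Softmax optimization to high accuracy in $\tilde O\big(NKD/\min(K,D)^{1/5}+\mathrm{poly}(KD)\big)$ time

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating the softmax likelihood of $N$ datapoints with $K$ classes and $D$ features directly takes order $NKD$ operations. We give a randomized algorithm that maximizes this likelihood over a ball of radius $B$, to additive error $\epsilon$, in $\tilde O(NKD/\min(K,D)^{1/5}+\mathrm{poly}(KD))$ real arithmetic operations. For covariates of norm at most one, the hidden factor is polylogarithmic in $NKDB/\epsilon$. No regularization, margin or distributional assumption is needed, and common convex regularizers are allowed. Without fast matrix multiplication the first term becomes $\tilde O(NKD)$. The polynomial has high degree, so the gain is confined to tall data, where $N$ is at least a large fixed power of $KD$. In that regime the result improves the best condition-free bound we know of by a factor of at least $K+D$, up to logarithms.

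## 1 Introduction

A softmax model with parameters $W=[w_1,\dots,w_K]\in\mathbb R^{D\times K}$ gives class $k$ a probability proportional to $e^{x^\top w_k}$ at the covariate $x\in\mathbb R^D$. Fitting it to data $\{(y_i,x_i)\}_{i=1}^N$ means minimizing

$$
F(W)=\sum_{i=1}^N\ell_i(W)+\Omega(W),\qquad \ell_i(W)=\log\sum_{k=1}^K e^{x_i^\top(w_k-w_{y_i})}, \tag{1}
$$

where $\Omega$ is a regularizer, such as the ridge penalty $\frac\mu2\|W\|_2^2$. Here $\|W\|_2$ is the Frobenius norm.

One direct evaluation of (1) costs $O(NKD)$. Raman et al. (2016) rewrite (1) as a double sum over datapoints and classes, with one auxiliary variable per datapoint. Fagan and Iyengar (2018) give stable stochastic methods for such a double sum that cost $O(D)$ per iteration. Their aim is to reach the true maximum likelihood estimate without paying $NKD$ in every epoch. The total cost of reaching it is left unsettled. Their rate uses a strong convexity constant that is exponentially small in $\sqrt{N/\mu}$, and their experiments set $\mu=0$.

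Other guarantees fall into two groups. The first group depends polynomially on accuracy or conditioning. The double-sum method of Wei et al. (2026) has error $O(1/\sqrt T)$ after $T$ iterations, for bounded logits. Accelerated variance reduction takes time $\tilde O(NKD(1+\mu^{-1/2}))$ (Allen-Zhu, 2017). Newton-type methods have iteration bounds that grow polynomially with the norm of the solution (Marteau-Ferey et al., 2019; Carmon et al., 2020).

The second group is *condition-free*: norms and accuracy enter only through logarithms. These methods pay in the problem size.

- Cutting planes use $\tilde O(KD)$ full gradients (Jiang et al., 2020). This costs at least $NKD(K+D)$ even with ideal matrix multiplication, and it is the best condition-free bound linear in $N$ that we know of.
- General interior point methods (Lee et al., 2019) and the decomposable method of Dong et al. (2022) have running times superlinear in $N$.
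- The tall linear programming solver of van den Brand et al. (2020) takes $\tilde O(NK^2D+(KD)^3)$ time for the special case of finding a separating $W$. The double sum is not a tall program, since it has $N$ additional variables.

We show that, on tall data, the whole optimization costs no more than one direct evaluation of (1), up to logarithms. We count unit-cost operations on real numbers, including $\exp$, $\log$ and uniform random draws.

**Theorem 1.** *Let $K\ge2$, $\|x_i\|_2\le1$, $B,\Gamma\ge1$, $0<\epsilon<1$ and $\mathcal B=\{W:\|W\|_2\le B\}$. Let $\Omega$ be convex, nonnegative and $\Gamma$-Lipschitz on $\mathcal B$, with $\Omega(0)=0$, and computable in $O(KD)$ operations. There is a randomized algorithm that, with probability at least $0.9$, returns $W\in\mathcal B$ with $F(W)\le\min_{\mathcal B}F+\epsilon$. It uses*

$$
O\!\left(\Big(\frac{NKD}{\min(K,D)^{1/5}}+(KD)^{C}\Big)\log^{C}\frac{2NKDB\Gamma}{\epsilon}\right)
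$$

*operations, where $C$ is an absolute constant. Without fast matrix multiplication the same holds with first term $NKD$.*

The theorem covers $\Omega=0$ and the ridge, lasso and group lasso penalties. For ridge with $\mu>0$, the global minimizer satisfies $\|W\|_2^2\le 2N\log K/\mu$, so $\mu$ enters only through a logarithm. When $N\ge(KD)^C$, the total work per datapoint is $\tilde O(DK^{4/5})$ if $K\le D$, and $\tilde O(KD^{4/5})$ otherwise.

The paper makes three contributions:

1. We replace the auxiliary variables of the double sum by linear *guards*, each involving two classes. A datapoint whose guards hold can be handled by sampling (Section 2).
2. We construct a path that halves the optimality gap, along which the average guard moves only a polylogarithmic distance (Section 3.1).
3. We follow this path and find every violated guard within the stated time (Sections 3.2–3.4).

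Several tools come from earlier work. Measuring logits against one class is the parameterization of Fagan and Iyengar (2018). Treating violated constraints exactly and sampling the others goes back to Clarkson (1995). Tracking slacks at dyadic time scales, with verified sketch outputs, is due to van den Brand et al. (2020). We use the sign sketches of Alon et al. (1999) in a tree, as in van den Brand et al. (2021).

## 2 Guarded formulation

### 2.1 Notation and phases

Put $d=KD$, $n=\min(K,D)$ and $L=\log(2NdB\Gamma/\epsilon)$. We write $\mathrm{poly}$ for $(dL)^{O(1)}$, and $\tilde O$ hides $L^{O(1)}$. A positive number is *moderate* if its logarithm is $O(L)$ in absolute value. An event is *likely* if its failure probability can be made at most $c/L$, for any fixed $c>0$, by adjusting constants.

Fix a minimizer $W^*$ of $F$ on $\mathcal B$. The algorithm runs in $O(L)$ phases. A phase starts from $W^0\in\mathcal B$ and a known $\Delta$ with

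$$
F(W^0)-F(W^*)\le\Delta,\qquad \epsilon\le\Delta\le N\log K, \tag{2}
$$

and returns a point with gap at most $\Delta/2$. The first phase has $W^0=0$ and $\Delta=N\log K$.

We use two results on matrix multiplication.

- An $n\times\lceil\sqrt n\rceil$ matrix and a $\lceil\sqrt n\rceil\times n$ matrix can be multiplied in $O(n^{2.05})$ operations (Le Gall, 2012).
- For some constant integer $g$, products of shapes $(n^g\times n)(n\times n)$ and $(n\times n^g)(n^g\times n)$ take $O(n^{g+1.1})$ operations (Lotti and Romani, 1983).

A *pass* computes all logits $x_i^\top w_k$, or a sum $\sum_i x_i\pi_i^\top$ with given $\pi_i\in\mathbb R^K$, and performs $O(NK)$ further scalar operations. By cutting the matrices into blocks, a pass costs $O(NKD\,n^{-0.9})+\mathrm{poly}$.

### 2.2 Derivation of the guards

A uniform sample cannot estimate $F$ accurately, because one unsampled datapoint with a large logit can outweigh all the others. At high accuracy even typical losses vary too much. The next proposition subtracts an affine function from each loss and gives linear conditions under which the remainder is small.

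**Proposition 1.** *Assume (2) and let $1\le P\le\mathrm{poly}$. In $O(1)$ passes one can compute a reference class $c_i$ for each datapoint, two guards*

$$
s_j(W)=\beta_j+\alpha_j\,x_i^\top(w_k-w_{c_i}) \tag{3}
$$

*for each pair $(i,k)$ with $k\ne c_i$, a decomposition $F=F_0+\sum_ir_i$, and a number $\Lambda\in[\Delta/N,\ \mathrm{poly}\cdot\Delta/N]$, with the following properties.*

*(a) $F_0-\Omega$ is an explicit affine function. Each $r_i$ is $O(1)$-Lipschitz and computable in $O(d)$ operations. Also $|\alpha_j|\le4\sqrt{N/\epsilon}$ and $|\beta_j|\le e^{O(L)}$.*

*(b) If all guards of datapoint $i$ are nonnegative at $W$, then $|r_i(W)|\le\Lambda$.*

*(c) At each of $W^0$ and $W^*$, at most $N/P$ datapoints have a guard below $4$.*

*Proof.* See Appendix B.

There are $m=2N(K-1)$ guards in all.

### 2.3 Estimating the objective

Let $\bar r_i$ be $r_i$ clipped to $[-\Lambda,\Lambda]$. Draw a list $S'$ of $M'$ independent uniform datapoints and define

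$$
\tilde F(W)=F_0(W)+\sum_{i=1}^N\big(r_i(W)-\bar r_i(W)\big)+\frac N{M'}\sum_{i\in S'}\bar r_i(W). \tag{4}
$$

Fix any $\xi\ge\Delta/\mathrm{poly}$. By Lemma 2 in Appendix A, with $M'=\mathrm{poly}$ it is likely that $|\tilde F-F|\le\xi$ throughout $\mathcal B$.

By Proposition 1(b), the middle sum in (4) involves only datapoints with a negative guard. To evaluate $\tilde F$ cheaply we must keep these few, and find them without a pass.

## 3 Path-following method

### 3.1 A short path

Set $\eta=d^{-4}$, $M=\lceil C_1dL\eta^{-4}\rceil$ and $P=\lceil C_1LM\rceil$, where $C_1$ is a large constant. Choose $H=O(L)$, $H\ge1$, such that $e^H$ bounds every $|s_j|$ on $\mathcal B$ and the Lipschitz constant of every $s_j$. Draw a list $S$ of $M$ independent uniform guards, and let

$$
Q=\{W\in\mathcal B: s_j(W)\ge2\text{ for all }j\in S\},\qquad R(W)=-\frac1M\sum_{j\in S}\log s_j(W).
$$

We follow the minimizers over $Q$ of

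$$
G_a(W)=F(W)+\gamma R(W)+\lambda_a\|W-W^0\|_2^2,\qquad \gamma=\frac\Delta{8H},\qquad \lambda_a=\frac{\lambda_0}{(1+\eta)^a}.
$$

The sampled barrier $R$ is there to limit how fast the guards change. Call $W\in Q$ *accurate for $G_a$* if $G_a(W)\le\min_QG_a+\nu$, where $\nu=\gamma\eta^2/(10M)$.

With $\varphi(t)=t+1/t-2$ and $\psi(s)=\operatorname{sign}(s)\log(1+|s|)$, define

$$
\chi(W,W')=\frac1M\sum_{j\in S}\varphi\Big(\frac{s_j(W')}{s_j(W)}\Big),\qquad 
\operatorname{dist}(W,W')^2=\frac1m\sum_{j=1}^m\min\Big\{1,\big(\psi(s_j(W))-\psi(s_j(W'))\big)^2\Big\}.
$$

The first quantity is cheap to compute. The second involves all guards, and $\operatorname{dist}$ satisfies the triangle inequality. Put $\rho=5\eta\sqrt H$. The trust region at an iterate $W_a\in Q$ is the convex set

$$
\mathcal K_a=\{W\in Q:\chi(W_a,W)\le\rho^2\}.
$$

**Proposition 2.** *There are explicit choices of a moderate $\lambda_0$ and of $T=O(L/\eta)$ for which it is likely that all of the following hold.*

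*(a) $W_0=W^0$ is accurate for $G_0$. Any point accurate for $G_T$ has optimality gap at most $\Delta/2$ for $F$.*

*(b) If $W_a$ is accurate for $G_a$, then $\mathcal K_a$ contains the minimizer of $G_{a+1}$ over $Q$, and a ball of moderate radius.*

*(c) For every $W_a\in Q$ and $W\in\mathcal K_a$ we have $\operatorname{dist}(W_a,W)\le2\rho$. At every point of $Q$, at most $\rho^2m$ guards are at most $3/2$.*

*Proof.* See Appendix C.

Thus the path has length $O(T\rho)=\tilde O(1)$, although it is cut into very small steps.

### 3.2 Taking a step with inexact values

The estimate $\tilde F$ is not convex, but it is uniformly close to a convex function. Such functions can be minimized from their values alone (Nemirovski and Yudin, 1983; Belloni et al., 2015). We prove the version we need, which allows badly rounded domains. The proof uses the finite-difference estimate of Lee et al. (2018).

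**Proposition 3.** *Let $\mathcal K\subseteq\mathcal B$ be a convex body that contains a ball of moderate radius and has a separation oracle of cost $\mathrm{poly}$. Let $f$ be convex and $e^{O(L)}$-Lipschitz on $\mathcal K$, let $\nu$ be moderate, and let $1/\mathrm{poly}\le\delta<1$. There is an explicit $\xi\ge\nu/\mathrm{poly}$ with the following property. Given access to $\tilde f$ with $|\tilde f-f|\le\xi$ on $\mathcal K$, one can find $W\in\mathcal K$ with $f(W)\le\min_{\mathcal K}f+\nu$, with probability at least $1-\delta$. This takes $O(d^3L^2)$ evaluations of $\tilde f$, all in $\mathcal K$, and $\mathrm{poly}$ other operations.*

*Proof.* See Appendix D.

### 3.3 Tracking the guards

Over $h$ steps, about an $(h\rho)^2$ fraction of the guards change appreciably. Guards with the same pair of classes are linear in the same vector $w_k-w_c$. A random signed sum of many such guards can therefore be tested with one $D$-dimensional inner product. This lets us find the changed guards directly when $h\rho$ is small. When it is large, we use matrix multiplication.

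**Proposition 4.** *Assume Proposition 2(c). Let $W_0=W^0\in Q$, and let $W_{a+1}\in\mathcal K_a$ for $0\le a<T$. Suppose $\tilde F$ is requested at $O(d^3L^2)$ points of $\mathcal K_a$ before $W_{a+1}$ is revealed. The points may depend on earlier answers. There is a randomized data structure for which it is likely that all answers are exact and the total cost is $\tilde O(NKD\,n^{-1/5})+\mathrm{poly}$. Without fast matrix multiplication the cost is $\tilde O(NKD)+\mathrm{poly}$.*

*Proof.* See Appendix E.

### 3.4 The complete algorithm

**Algorithm 1.** Set $W=0$ and $\Delta=N\log K$. While $\Delta>\epsilon$, do the following.

1. Construct the guards at $W^0=W$. Draw $S$ and $S'$, and initialize the data structure of Proposition 4 at $W_0=W^0$.
2. For $a=0,\dots,T-1$, apply Proposition 3 to $G_{a+1}$ on $\mathcal K_a$, using $\tilde F$ in place of $F$ in each evaluation. Call the output $W_{a+1}$.
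3. Set $W=W_T$ and halve $\Delta$.

*Proof of Theorem 1.* Take $\delta=c/(LT)$ in Proposition 3, with $c$ a small constant. Since $\nu\ge\Delta/\mathrm{poly}$, this fixes $\xi\ge\Delta/\mathrm{poly}$ and then $M'=\mathrm{poly}$. Each $\mathcal K_a$ is defined by $M+2$ explicit convex inequalities, so it has a separation oracle of cost $\mathrm{poly}$. Each $G_a$ is $e^{O(L)}$-Lipschitz on $Q$.

By Propositions 2(b) and 3 and induction, every $W_a$ is accurate for $G_a$. By Proposition 2(a), the phase ends with gap at most $\Delta/2$. Its cost is that of Proposition 4, plus $O(1)$ passes and $\mathrm{poly}$ further operations.

There are $O(L)$ phases, each relying on $O(1)$ likely events. The total failure probability can therefore be made at most $0.1$. If the algorithm exceeds its operation budget, we stop it. ∎

## 4 Conclusion

For tall data, the softmax likelihood can be maximized to high accuracy at the cost of polylogarithmically many direct evaluations, however ill-conditioned the problem is. With fast matrix multiplication, the cost falls below that of one direct evaluation once $\min(K,D)$ exceeds a fixed power of $L$.

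The result concerns complexity, and we report no experiments. The exponent of $KD$ that our proof gives exceeds one hundred, so the theorem offers no improvement when $N$ is comparable to $KD$. The algorithm needs random access to the data, and we have not analyzed it in finite precision.

The cost per datapoint still grows with $K$. The main open questions are whether the first term can be lowered to about $N(K+D)$, and how small the second term can be made.

## References

- Allen-Zhu, Z. (2017). Katyusha: the first direct acceleration of stochastic gradient methods. *STOC*.
- Alon, N., Matias, Y., Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58.
- Belloni, A., Liang, T., Narayanan, H., Rakhlin, A. (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*.
- van den Brand, J., Lee, Y. T., Sidford, A., Song, Z. (2020). Solving tall dense linear programs in nearly linear time. *STOC*.
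- van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*.
- Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., Tian, K. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.
- Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., Ye, G. (2022). Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
- Fagan, F., Iyengar, G. (2018). Unbiased scalable softmax optimization. arXiv:1803.08577.
- Grötschel, M., Lovász, L., Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Jiang, H., Lee, Y. T., Song, Z., Wong, S. C. (2020). An improved cutting plane method for convex optimization, convex-concave games, and its applications. *STOC*.
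- Le Gall, F. (2012). Faster algorithms for rectangular matrix multiplication. *FOCS*.
- Lee, Y. T., Sidford, A., Vempala, S. (2018). Efficient convex optimization with membership oracles. *COLT*.
- Lee, Y. T., Song, Z., Zhang, Q. (2019). Solving empirical risk minimization in the current matrix multiplication time. *COLT*.
- Lotti, G., Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. *Theor. Comput. Sci.* 23.
- Marteau-Ferey, U., Bach, F., Rudi, A. (2019). Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*.
- Nemirovski, A., Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Raman, P., Srinivasan, S., Matsushima, S., Zhang, X., Yun, H., Vishwanathan, S. V. N. (2016). DS-MLR: exploiting double separability for scaling up distributed multinomial logistic regression. arXiv:1604.04706.
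- Wei, X., Zhou, L., Wang, B., Lin, C.-J., Yang, T. (2026). A geometry-aware efficient algorithm for compositional entropic risk minimization. arXiv:2602.02877.

## Appendix A. Two standard lemmas

Write $\mathcal D_\Psi(W,V)=\Psi(W)-\Psi(V)-\langle\nabla\Psi(V),W-V\rangle$.

**Lemma 1.** *Let $\Phi$ be convex and $\Psi$ differentiable. If $V$ minimizes $\Phi+\Psi$ on a convex set containing $W$, then $(\Phi+\Psi)(W)-(\Phi+\Psi)(V)\ge\mathcal D_\Psi(W,V)$.*

*Proof.* Compare $V$ with $V+t(W-V)$, use convexity of $\Phi$, and let $t\downarrow0$. This gives $\Phi(W)-\Phi(V)+\langle\nabla\Psi(V),W-V\rangle\ge0$, which is the claim. ∎

**Lemma 2.** *Consider a finite family of $e^{O(L)}$-Lipschitz functions from $\mathcal B^2$ to $[0,1]$, and a moderate $\theta<1$. For a sample of $C_1dL/\theta^2$ or more independent uniform members, with $C_1$ a large enough constant, it is likely that the sample average is within $\theta$ of the family average everywhere on $\mathcal B^2$.*

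*Proof.* Choose a net of size $e^{O(dL)}$ such that rounding to the net changes each function by at most $\theta/3$. Apply Hoeffding's inequality with deviation $\theta/3$ and a union bound over the net. ∎

For (4), apply Lemma 2 to the functions $(1+\bar r_i/\Lambda)/2$ with $\theta=\min\{1/2,\ \xi/(2N\Lambda)\}\ge1/\mathrm{poly}$.

## Appendix B. Proof of the guarded formulation

We prove Proposition 1. Put $\tau=P\Delta/N$.

**Case $\tau>2^{-14}K^{-2}$.** Take $c_i=y_i$, $r_i=\ell_i$ and $F_0=\Omega$. With $\Theta=2P\log K$, let both guards of $(i,k)$ be

$$
\Theta+4-x_i^\top(w_k-w_{y_i}).
$$

If all guards of $i$ are nonnegative, then $0\le\ell_i\le\Lambda:=\Theta+4+\log K$. This $\Lambda$ is in the required range, because $2^{-14}K^{-2}/P<\Delta/N\le\log K$.

At both $W^*$ and $W^0$ we have $\sum_i\ell_i\le F(0)+\Delta\le2N\log K$. So at each point at most $N/P$ losses exceed $\Theta$. Since $x_i^\top(w_k-w_{y_i})\le\ell_i$, all other datapoints have guards at least $4$. This proves (b) and (c), and (a) is immediate.

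**Case $\tau\le2^{-14}K^{-2}$.** Let $p_i^0$ and $p_i^*$ be the class probability vectors of datapoint $i$ at $W^0$ and $W^*$. Direct computation gives $\mathcal D_{\ell_i}(W^0,W^*)=\mathrm{KL}(p_i^*\|p_i^0)$. By Lemma 1 these divergences sum to at most $\Delta$. Call $i$ *good* if its divergence is at most $\tau$. At most $N/P$ datapoints are not good.

Fix $i$ and drop it from the notation. Choose the reference class $c$ to maximize $p^0_c$. For $k\ne c$ define

$$
q_k(W)=e^{x^\top(w_k-w_c)},\qquad \delta_k(W)=\log\frac{q_k(W)}{q_k^0},\qquad Z(W)=1+\sum_{k\ne c}q_k(W).
$$

Superscripts $0$ and $*$ denote values at $W^0$ and $W^*$. Note that $q_k^0\le1$ and $p_c^0\ge1/K$. Let $\sigma=4\sqrt{K\tau}$, so that $\sigma\sqrt K\le1/32$.

Call $k$ *large* if $q_k^0\ge4\sigma^2$, and *small* otherwise. The guards are as follows.

- For large $k$, put $\omega_k=4\sigma/\sqrt{q_k^0}\le2$ and use $8\pm4\delta_k/\omega_k$.
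- For small $k$, use two copies of $4+4\log(9\sigma^2/q_k)$.

Define

$$
r=\log\frac Z{Z^0}-A,\qquad A=\frac1{Z^0}\sum_{k\text{ large}}q_k^0\delta_k.
$$

Since $\ell=x^\top(w_c-w_y)+\log Z$, the difference $\ell-r$ is affine. One pass gives the logits at $W^0$, and another sums the affine parts over $i$. The guards have the form (3), with slopes at most $\max\{4,1/\sigma\}\le4\sqrt{N/\epsilon}$ and intercepts at most $e^{O(L)}$ in absolute value. This proves (a).

*Proof of (c).* All guards are at least $4$ at $W^0$. Now let $i$ be good. The inequality $\sum_k(\sqrt{p_k^*}-\sqrt{p_k^0})^2\le\mathrm{KL}(p^*\|p^0)$ gives $|\sqrt{p_k^*}-\sqrt{p_k^0}|\le\sqrt\tau$ for every $k$. In particular $\sqrt{p_c^*}\ge1/(2\sqrt K)$. Since $q_k=p_k/p_c$,

$$
\Big|\sqrt{q_k^*}-\sqrt{q_k^0}\Big|\le\frac{\big|\sqrt{p_k^*}-\sqrt{p_k^0}\big|+\sqrt{q_k^0}\,\big|\sqrt{p_c^*}-\sqrt{p_c^0}\big|}{\sqrt{p_c^*}}\le\sigma.
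$$

For small $k$ this gives $q_k^*\le9\sigma^2$. For large $k$ it gives $|e^{\delta_k^*/2}-1|\le\omega_k/4\le1/2$, and hence $|\delta_k^*|\le\omega_k$. So all guards of $i$ are at least $4$ at $W^*$.

*Proof of (b).* Suppose all guards of $i$ are nonnegative. Then $|\delta_k|\le2\omega_k\le4$ for large $k$, and $q_k\le9e\sigma^2<25\sigma^2$ for small $k$. Write $Z/Z^0=1+A+E$, where

$$
E=\frac1{Z^0}\Big(\sum_{k\text{ large}}q_k^0(e^{\delta_k}-1-\delta_k)+\sum_{k\text{ small}}(q_k-q_k^0)\Big).
$$

For $|t|\le4$ we have $0\le e^t-1-t\le4t^2$. Each summand therefore has absolute value at most $256\sigma^2$, and $|E|\le256K\sigma^2\le8\sigma\sqrt K$. By Cauchy–Schwarz,

$$
|A|\le\frac{8\sigma}{Z^0}\sum_{k\ne c}\sqrt{q_k^0}\le8\sigma\sqrt K.
$$

Thus $|A+E|\le16\sigma\sqrt K\le1/2$. Using $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$,

$$
|r|\le(A+E)^2+|E|\le512K\sigma^2=2^{13}K^2P\Delta/N=:\Lambda.\qquad∎
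$$

## Appendix C. Proof that the path is short

We prove Proposition 2. Every datapoint has the same number of guards. So by Proposition 1(c), with probability at least $1-2M/P$, every sampled guard is at least $4$ at both $W^0$ and $W^*$. This event is likely, and we assume it. In particular $W^0,W^*\in Q$. Note also that $-H\le R\le0$ on $Q$.

**Part (a).** Let $\Gamma'$ be a moderate bound on the Lipschitz constant of $F+\gamma R$ on $Q$, and set $\lambda_0=\Gamma'^2/(4\nu)$. Then

$$
G_0(W^0)-\min_QG_0\le\max_{t\ge0}(\Gamma't-\lambda_0t^2)=\nu.
$$

Let $T\ge1$ be the first index with $\lambda_T\le\Delta/(32B^2)$, so that $T=O(L/\eta)$. If $W$ is accurate for $G_T$, then

$$
F(W)\le G_T(W)+\gamma H\le G_T(W^*)+\nu+\gamma H\le F(W^*)+\tfrac\Delta8+\nu+\tfrac\Delta8\le F(W^*)+\tfrac\Delta2.
$$

**Part (b).** Let $V$ and $V'$ minimize $G_a$ and $G_{a+1}$ over $Q$. Write $\lambda=\lambda_{a+1}$, $u=\|V-W^0\|_2$ and $v=\|V'-V\|_2$. From $G_a(V)\le G_a(W^0)$ we get $\lambda u^2\le\Delta+\gamma H\le2\Delta$.

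Apply Lemma 1, with $\Phi=F$, at both minimizers and add the results. Since $\mathcal D_R(V',V)+\mathcal D_R(V,V')=\chi(V,V')$,

$$
\gamma\chi(V,V')+(2+\eta)\lambda v^2\le\eta\lambda\big(\|V'-W^0\|_2^2-u^2\big)\le\eta\lambda(2uv+v^2).
$$

Hence $\gamma\chi(V,V')\le2\lambda(\eta uv-v^2)\le\eta^2\lambda u^2/2\le\eta^2\Delta$. That is,

$$
\chi(V,V')\le8H\eta^2. \tag{5}
$$

Next we replace $V$ by the accurate point $W_a$. Lemma 1 gives $\gamma\mathcal D_R(W_a,V)\le\nu$. So for each $j\in S$, the ratio $t=s_j(W_a)/s_j(V)$ satisfies $t-1-\log t\le\eta^2/10$. This forces $t\in[1/2,2]$, where $t-1-\log t\ge\varphi(t)/4$. Thus $\varphi(t)\le\eta^2/2$.

For any $t'>0$,

$$
\varphi(tt')\le\varphi(tt')+\varphi(t/t')=\varphi(t)\varphi(t')+2\varphi(t)+2\varphi(t')\le3\varphi(t')+\eta^2.
$$

Take $t'=s_j(V)/s_j(V')$ and average over $S$, recalling that $\varphi(t)=\varphi(1/t)$. With (5) this gives $\chi(W_a,V')\le25H\eta^2=\rho^2$. So $V'\in\mathcal K_a$.

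For the inner ball, let $U$ have radius $e^{-H}$ and center $(1-e^{-H}/B)W^0$. It lies in $\mathcal B$ and within distance $2e^{-H}$ of $W^0$, so $U\subseteq Q$. Put $\zeta=\eta e^{-H}$. On the ball $(1-\zeta)W_a+\zeta U\subseteq Q$, every sampled guard differs from its value at $W_a$ by at most $\eta$. This ball therefore lies in $\mathcal K_a$.

**Part (c).** Apply Lemma 2 with $\theta=\eta^2$ to the summands of $\operatorname{dist}^2$, and to the functions $\min\{1,\max\{0,2-s_j\}\}$. Their Lipschitz constants are bounded independently of $P$, so the choices of $M$ and $P$ are not circular.

For $s,s'\ge2$ we have $(\psi(s)-\psi(s'))^2\le\log^2(s/s')\le\varphi(s/s')$. Hence $\operatorname{dist}^2\le\chi+\eta^2$ on $Q^2$, which gives the first claim.

The second family vanishes on $S$ at points of $Q$, so its full average there is at most $\eta^2$. A guard with value at most $3/2$ contributes at least $1/2$. There are thus at most $2\eta^2m\le\rho^2m$ such guards. ∎

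## Appendix D. Proof of minimization from inexact values

We prove Proposition 3. Put $\nu'=\nu/(16d^2)$ and require $\xi\le\nu'/12$. Shrinking $\mathcal K$ toward a minimizer of $f$ gives a set $\mathcal T\subseteq\mathcal K$ that contains a ball of moderate radius and on which $f\le\min f+\nu'/12$.

We maintain an ellipsoid containing $\mathcal T$, starting from $\mathcal B$, and work in coordinates where it is the unit ball. A *cut* is a halfspace $\{x:g^\top x\le\|g\|_2/(2d)\}$, with $g\ne0$, that contains $\mathcal T$. A cut yields a new ellipsoid whose log-volume is smaller by at least a constant times $1/d$ (Grötschel et al., 1988, Section 3.3). So at most $O(d^2L)$ cuts are possible. We show that each round either makes a cut or finishes.

If one of the points $\pm e_j/(2d)$ is outside $\mathcal K$, the separation oracle gives a cut. Otherwise choose an integer $J=O(L)$, $J\ge1$, with $2^J\nu'\ge\max f-\min f+2\xi$. The $\ell_1$ balls

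$$
\mathcal C_t=\{x:\|x\|_1\le(1+t/J)/(4d)\},\qquad t=0,\dots,J,
$$

all lie in $\mathcal K$. Evaluate $\tilde f$ at the origin and at all their vertices, and let $f_{\min}$ be the least value seen. Let $A_t$ be the maximum of $\tilde f-f_{\min}$ over the vertices of $\mathcal C_0,\dots,\mathcal C_t$.

**Case $A_0\le\nu'$.** Take $x\in\mathcal T$. The point $-x/(4d^{3/2})$ lies in $\mathcal C_0$, so convexity gives $f(0)-f(x)\le4d^{3/2}(\nu'+2\xi)$. Hence $f(0)\le\min f+\nu$, and we return the center of the ellipsoid.

**Case $A_0>\nu'$.** By the choice of $J$, some $t<J$ has $A_{t+1}\le2A_t$. Write $A=A_t$, and let $v\in\mathcal C_t$ attain it.

On $\mathcal C_{t+1}$ we have $f\le f_{\min}+2A+\xi$. From $f(x)\ge2f(0)-f(-x)$ we also have $f\ge f_{\min}-2A-3\xi$ there. So $f$ varies by at most $8A$ on $\mathcal C_{t+1}$.

With $a=1/(8d^2J)$, the cube of half-side $2a$ around $v$ lies in $\mathcal C_{t+1}$. By convexity, all one-sided partial derivatives on the cube of half-side $a$ are at most $8A/a$ in absolute value.

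Put $a'=a/(64d)$, and draw $y$ uniformly from the cube of half-side $a'$ around $v$. Then $f(y)\ge f(v)-A/4\ge f_{\min}+2A/3$, while $f\le f_{\min}+A/6$ on $\mathcal T$. Almost surely $f$ is differentiable at $y$, and

$$
\nabla f(y)^\top(x-y)\le-A/2\qquad\text{for all }x\in\mathcal T. \tag{6}
$$

Let $\theta=\sqrt{\xi/A}$ and $g_j=\big(\tilde f(y+\theta a'e_j)-\tilde f(y)\big)/(\theta a')$. The noise changes $g_j$ by at most $2\xi/(\theta a')$. The noiseless quotient lies between $\partial_jf(y)$ and $\partial_jf(y+\theta a'e_j)$. Since $\partial_jf$ is monotone in coordinate $j$, with range at most $16A/a$, the mean difference of these two derivatives is at most $8\theta A/a$. Therefore

$$
\mathbb E\|g-\nabla f(y)\|_1\le d\Big(\frac{8\theta A}a+\frac{2\xi}{\theta a'}\Big)=O(d^4J)\,A\sqrt{\xi/\nu'}.
$$

By Markov's inequality, $\|g-\nabla f(y)\|_1<A/4$ except with probability $O(d^4J\sqrt{\xi/\nu'})$. On this event, (6) and $\|x-y\|_\infty\le2$ give $g^\top x<g^\top y$ on $\mathcal T$. As $\|y\|_2\le1/(2d)$, this is a cut.

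A suitable $\xi\ge\nu/\mathrm{poly}$ makes the total failure probability over $O(d^2L)$ rounds at most $\delta$. Each round uses $O(dL)$ evaluations. ∎

## Appendix E. Proof of the tracking bound

We prove Proposition 4. For each guard we store a value $\bar s_j$, initially $s_j(W_0)$. We also keep the list of guards with $\bar s_j<1$. Let $\kappa=1/(16\lceil\log_2(T+1)\rceil)$.

### E.1 Reporting changed guards

For points $W,W'$ define

$$
v_j=\frac{s_j(W)-s_j(W')}{1+|\bar s_j|},\qquad \Upsilon(W,W')=\sum_j\min\{1,v_j^2/\kappa^2\}.
$$

The procedure $\mathrm{Report}(W,W')$ returns exactly the set $\{j:|v_j|\ge\kappa\}$. This set has at most $\Upsilon$ members.

Group the guards by their reference class $c$, their other class $k$, and whether they are the first or second guard of their pair. There are at most $2K^2$ groups. Within a group,

$$
v_j=a_j^\top\big((w_k-w_c)-(w'_k-w'_c)\big),\qquad a_j=\frac{\alpha_jx_i}{1+|\bar s_j|}\in\mathbb R^D.
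$$

Split the datapoints with reference class $c$ into blocks of size $b=\lceil\sqrt n\rceil$, the last possibly smaller. For each group, build a balanced binary tree whose leaves are these blocks. For each of $O(L)$ repetitions, draw independent uniform signs $\varsigma_j$, and store at each node the sum of $\varsigma_ja_j$ over the guards below it.

The signed sums $\sum\varsigma_jv_j$ at a node can then be computed in $\tilde O(D)$ operations. *Open* the node if at least a third of them have absolute value at least $\kappa$.

- If the node contains a guard with $|v_j|\ge\kappa$, each repetition reaches $\kappa$ with probability at least $1/2$, by flipping $\varsigma_j$.
- If $\sum v_j^2\le\kappa^2/8$ over the node, each repetition reaches $\kappa$ with probability at most $1/8$, by Chebyshev's inequality.

By Hoeffding's inequality, nodes of the first kind are opened and nodes of the second kind are not, except with probability $e^{-C_2L}$ per test. The constant $C_2$ can be as large as we wish.

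Report tests every root and the children of every opened node. At opened leaves it computes each $v_j$ exactly. At most $8\Upsilon$ nodes are opened at each depth, so the cost is $\tilde O(bD\Upsilon)+\mathrm{poly}$. If the work exceeds the cost of a pass, we abandon the search and compute all $v_j$ by a pass. One call therefore costs

$$
\tilde O\big(\min\{\sqrt n\,D\,\Upsilon,\ NKD\,n^{-0.9}\}\big)+\mathrm{poly}. \tag{7}
$$

To handle adaptivity, consider the execution in which every call returns the correct set. Its query points and stored values do not depend on the signs. It involves $e^{O(L)}$ node tests, so it is likely that all of them behave as described. On that event the actual execution coincides with it.

### E.2 Refreshing stored values

Recomputing one stored value and updating its ancestors costs $\tilde O(D)$.

Alternatively, we can obtain the new values by a pass and rebuild all the trees. Fix a block, a repetition, and the first or second guard. The leaf sums for all classes $k$ then form the product of a $K\times b$ matrix and a $b\times D$ matrix. This splits into $O(KD/n^2)$ products of shape $(n\times b)(b\times n)$, so it costs $O(KD\,n^{0.05})$. There are at most $N/b+K$ blocks, and the internal nodes are obtained by addition.

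Initialization therefore costs $\tilde O(NKD\,n^{-0.45})+\mathrm{poly}$, and refreshing $u$ guards costs

$$
\tilde O\big(\min\{Du,\ NKD\,n^{-0.45}\}\big)+\mathrm{poly}. \tag{8}
$$

### E.3 Advancing along the path

When $W_a$ is revealed, call $\mathrm{Report}(W_a,W_{a-h})$ for every power of two $h$ that divides $a$. Then set $\bar s_j=s_j(W_a)$ for all reported guards. We claim that afterwards

$$
|s_j(W_a)-\bar s_j|\le\tfrac18(1+|\bar s_j|)\qquad\text{for every }j. \tag{9}
$$

Suppose $j$ was last set at time $a'$. The integer interval $(a',a]$ is a union of at most $2\lceil\log_2(T+1)\rceil$ disjoint intervals $(e-h,e]$, with $h$ a power of two dividing $e$. Guard $j$ was reported on none of them, and its stored value did not change. It thus moved by less than $\kappa(1+|\bar s_j|)$ across each interval. Summing gives (9).

Next we bound $\Upsilon$. The inverse of $\psi$ has derivative $e^{|t|}$ at $t$. So for real $s,s'$,

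$$
|s-s'|\le(1+|s'|)\big(e^{|\psi(s)-\psi(s')|}-1\big).
$$

Together with (9) and $\frac98(e-1)<2$, this gives, for every $W$,

$$
\min\Big\{1,\frac{|s_j(W)-s_j(W_a)|}{1+|\bar s_j|}\Big\}\le2\min\big\{1,|\psi(s_j(W))-\psi(s_j(W_a))|\big\}.
$$

By the triangle inequality in $\ell_2$, while the values stored at time $a$ are in force,

$$
\Upsilon(W,W')\le\frac{4m}{\kappa^2}\big(\operatorname{dist}(W,W_a)+\operatorname{dist}(W',W_a)\big)^2. \tag{10}
$$

Consecutive iterates are at distance at most $2\rho$. A call with lag $h$ therefore has $\Upsilon=\tilde O(NKt^2)$, where $t=h\rho$. Bound each minimum in (7) and (8) by the geometric mean of its two terms. The call and its share of the refresh then cost

$$
\tilde O\big(t\,NKD\,(n^{-0.2}+n^{-0.225})\big)+\mathrm{poly}.
$$

There are at most $T/h=\tilde O(1/t)$ calls with lag $h$, and there are $O(L)$ lags. Advancing along the whole path costs $\tilde O(NKD\,n^{-1/5})+\mathrm{poly}$.

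### E.4 Answering requests

For $W\in\mathcal K_a$, take the union of $\mathrm{Report}(W,W_a)$ and the list $\{j:\bar s_j<1\}$. By (9), a guard outside this union satisfies

$$
s_j(W)\ge\bar s_j-\big(\tfrac18+\kappa\big)(1+\bar s_j)>0.
$$

So the union contains every negative guard. Evaluating $r_i$ for the datapoints that own these guards, and for those in $S'$, gives (4) exactly.

By (10), this call has $\Upsilon=\tilde O(m\rho^2)$. By (9), every guard on the list has $s_j(W_a)\le5/4$, so the list has at most $m\rho^2$ members by Proposition 2(c). One request thus costs $\tilde O(m\rho^2d)+\mathrm{poly}$. There are $\tilde O(d^3/\eta)$ requests, and $\eta=d^{-4}$. Their total cost is

$$
\tilde O(m\eta d^4)+\mathrm{poly}=\tilde O(NK)+\mathrm{poly}.
$$

Since $NK\le NKD\,n^{-1/5}$, this proves the first bound.

Without fast matrix multiplication, take $b=1$ and never rebuild. A pass and the initialization each cost $\tilde O(NKD)+\mathrm{poly}$. A call with lag $h$, together with its refresh, costs $\tilde O(t^2NKD)+\mathrm{poly}$. Since $t\le T\rho=\tilde O(1)$, the same summation gives $\tilde O(NKD)+\mathrm{poly}$. ∎
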